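# DP-Track: The Optimal Trade-off between Logical Gap and Dummy Records in Hiding Update Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

An owner who outsources a growing database can hide when records arrive by delaying some records and uploading dummy ones. We determine the best possible trade-off between these two costs, up to absolute constants. Under $\epsilon$-differential privacy with $\rho$ dummies per time step, the smallest logical gap that can be guaranteed at each time with probability $1-\beta$ is
$$\Theta\big((\log^2(1/\rho)+\log(1/\beta))/\epsilon\big),$$
however long the database grows. The full theorem also covers approximate privacy, dummy budgets proportional to the number of records, and caches that never overflow. The lower bounds apply to every synchronization strategy.

## 1 Introduction

Encryption protects the contents of an outsourced database, but the server still sees the time and size of each insertion. Suppose that a clinic uploads one encrypted record at every check-in. A server that knows when a person entered the building can then tell whether that person visited the clinic.

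The clinic could stop uploading, which leaves the outsourced copy stale. It could instead upload at every time step, which fills the copy with dummy records. Wang, Bater, Nayak and Machanavajjhala [1] introduced DP-Sync to reach the points in between. Their strategies, DP-Timer and DP-ANT, make the update pattern differentially private. Their main utility theorems bound the outsourced size and the *logical gap*, which is the number of records waiting in the owner's cache.

Those gap bounds grow with time, as do the bounds obtained from private counters. The analysis in [1] also does not say what gap is necessary. We answer this question with the following contributions.

**The optimal trade-off.** Theorem 1 gives the optimal logical gap as a function of the two privacy parameters, the failure probability, and the dummy budgets per record and per time step.

**A strategy that attains it.** Our strategy, DP-Track, has a gap bound independent of time. Its dependence on the dummy rate is $\log^2(1/\rho)$, compared with $\rho^{-1/2}$ for the cache flushing proposed in [1]. Under approximate privacy, a variant keeps the cache bounded forever with probability one.

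**A lower bound at typical times.** Recent work settled the maximum error of private counting [2, 3]. We prove a one-sided inequality showing that the gap is large at typical times, even for independent arrivals with a known rate. It also shows that the two DP-ANT bounds stated in [1] cannot both hold for all flush parameters.

## 2 Problem Statement

We use the framework of [1] and change only the synchronization strategy. The strategy must:

- make the entire, unbounded update pattern differentially private;
- respect a given budget of dummy records;
- upload records in order of arrival, and eventually empty the cache if arrivals stop.

Subject to these requirements, we minimize the logical gap. Our lower bounds use only the first two.

## 3 Synchronization Model

### 3.1 Growing Database and Update Pattern

As in [1], at most one record arrives per time step, so a growing database is described by a stream $x_1,x_2,\ldots\in\{0,1\}$. Neighboring databases in [1] share their initial records. We upload these at setup and ignore them afterwards.

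Having seen $x_1,\dots,x_t$, a randomized *strategy* chooses an integer volume $y_t\ge0$. The owner uploads the $y_t$ oldest cached records, padding with dummies if necessary. The *update pattern* is $y=(y_t)_{t\geq1}$.

Let $X_t$ and $Y_t$ be the prefix sums of $x$ and $y$. Let $W_t$ be the number of dummies sent by time $t$, and let $LG(t)$ be the logical gap. Then
$$LG(t)=W_t-(Y_t-X_t),\qquad W_t=\max_{0\le s\le t}(Y_s-X_s).\tag{1}$$
The first identity counts records. The second follows by induction, since dummies are sent only when the cache is emptied.

### 3.2 Privacy Model

Two streams are *neighbors* if they differ by one record. A strategy is $(\epsilon,\delta)$-DP if
$$\Pr_x[y\in O]\le e^\epsilon\Pr_{x'}[y\in O]+\delta$$
for all neighbors $x,x'$ and all events $O$. The case $\delta=0$ is the definition in [1].

Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/100$. We write $\ell=\ln(\epsilon/\delta)$, with $1/0=\infty$. Iterating the definition shows that streams differing in $k$ records satisfy
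$$\Pr_x[O]\le e^{k\epsilon}\big(\Pr_{x'}[O]+e^{-\ell}\big).\tag{2}$$

### 3.3 Evaluation Metrics

A strategy is *$(\alpha,\beta)$-accurate* if $\Pr[LG(t)\ge\alpha]\le\beta$ for every stream and every $t$. It has *overhead $(\kappa,\rho)$* if, uniformly over streams,
$$\mathbb E W_t\le\kappa X_t+\rho t+o(t).$$
Thus $\kappa$ is a budget per record and $\rho$ is a budget per time step. Flushing $s$ records every $f$ steps, as in [1], corresponds to $\rho=s/f$.

Let $\alpha^*$ be the least positive integer $\alpha$ for which some $(\epsilon,\delta)$-DP strategy with overhead $(\kappa,\rho)$ is $(\alpha,\beta)$-accurate. If there is none, set $\alpha^*=\infty$.

## 4 Record Synchronizing Algorithms

### 4.1 The Optimal Trade-off

Let $\kappa\ge0$, $0<\rho\le1/8$ and $0\le\beta\le1/4$. Put $r=\min\{\kappa+\rho,1/4\}$ and $h=\ln(1/r)$, and define
$$G_1=\frac{h^{3/2}\sqrt{\min\{h,\ell\}}}{\epsilon},\qquad G_2=\min\Big\{\frac{\ln(1/\rho)}{\epsilon},\frac1\delta\Big\},\qquad G_3=\frac{\min\{\ln(1/\beta),\ell\}}{\epsilon}.$$

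**Theorem 1.** *Over this entire parameter range, with absolute implied constants,*
$$\alpha^*=\Theta(G_1+G_2+G_3).$$
*In particular, for $\delta=0$,*
$$\alpha^*=\Theta\Big(\frac{\ln^2(1/r)+\ln(1/\rho)+\ln(1/\beta)}{\epsilon}\Big).$$

The term $G_1$ is the cost of following a busy stream with few dummies. The term $G_2$ is the cost of noticing that an idle stream has become active, and $G_3$ is the cost of confidence. Table 1 compares the result with earlier bounds. The utility proofs and lower-bound proofs are in Appendix A.

| Strategy | Logical gap | Dummy records |
|---|---|---|
| DP-Timer, as stated in [1] | $c_t+O(\sqrt{k\log(1/\beta)}/\epsilon)$ | $\rho t+O(\text{gap bound})$ |
| DP-Timer, optimizing the flush rule of [1] | $O(\sqrt{\log(1/\beta)/\rho}\,/\epsilon)$ | flush rate $\rho$ |
| DP-ANT, as stated in [1] (see Section 5) | $c_t+O(\log(t/\beta)/\epsilon)$ | $\rho t+O(\text{gap bound})$ |
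| Buffered tree counter, horizon $T$ [4–6] | $O(\log T\log(T/\beta)/\epsilon)$ | none, with probability $1-\beta$ |
| **DP-Track (optimal)** | $O((\log^2(1/\rho)+\log(1/\beta))/\epsilon)$ | $\rho t+O(\log(1/\beta)/\epsilon)$ |

*Table 1: Bounds for $\delta=\kappa=0$. Here $k$ counts synchronizations, and $c_t$ counts arrivals since the last one.*

### 4.2 Components

Set $\epsilon_0=\epsilon/8$ and $\delta_0=\delta/8$. We use three standard tools.

**Truncated noise.** For $0\le\delta'<1$, let
$$B(\delta')=\epsilon_0^{-1}\ln\big(1+(e^{\epsilon_0}-1)/\delta'\big).$$
Let $\mathsf{Exp}_{\delta'}$ be the exponential law of rate $\epsilon_0$ conditioned on $[0,B(\delta')]$, so that $\mathsf{Exp}_0$ is untruncated. A variable $\eta$ with this law satisfies
$$\Pr[\eta>B(\delta')-1]=\delta',\qquad \Pr[\eta>a]\le e^{-\epsilon_0a},\qquad \mathbb Ee^{\epsilon_0\eta/2}\le2.\tag{3}$$
Giving $\eta$ a random sign yields the truncated Laplace law $\mathsf{Lap}_{\delta'}$ [7]. Adding this noise to a count is $(\epsilon_0,\delta')$-DP. Indeed, neighboring densities have ratio at most $e^{\epsilon_0}$ on their common support, and each has mass at most $\delta'$ outside it.

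**Alarm.** The procedure $\mathsf{Alarm}(\theta,\delta')$ is a form of the sparse vector technique [8]. It draws $\eta\sim\mathsf{Exp}_{\delta'}$ once. On each query value $q_i$, it draws a fresh $\nu_i\sim\mathsf{Exp}_0$. It *rings*, and halts, if $q_i+\nu_i\ge\theta+\eta$. On at most $n$ queries it has two properties.

- **(A1)** A query on which it does not ring satisfies $q_i<\theta+\eta$.
- **(A2)** The probability that it rings on a query with $q_i\le\theta-\ln(8n)/\epsilon_0$ is at most $1/8$. This follows from $\eta\ge0$ and a union bound.

**Counter.** The binary tree mechanism [4, 5] gives an online $(\epsilon_0,\delta_0)$-DP procedure $\mathsf{Count}_m$ for the prefix sums of $m$ nonnegative integers. With probability at least $7/8$, all its errors are at most
$$A_m=O\big(H^{3/2}\sqrt{\min\{H,\ell\}}/\epsilon\big),\qquad H=\lceil\log_2m\rceil+1.\tag{4}$$
This form of the bound appears in [3]. Appendix A.1 recalls the proof.

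### 4.3 DP-Track

DP-Track first groups arrivals into *batches*. Divide time into *slots* of $w=\lceil1/\epsilon\rceil$ steps, and set
$$M=\lceil1/\rho\rceil,\qquad\theta_1=w+\ln(8M)/\epsilon_0.$$

**Algorithm 1 (Batching).** Repeat the following with fresh randomness. Open a batch. After each slot, let $q$ be the number of records in the batch. Close the batch when it has $M$ slots, or earlier according to the applicable rule:

- **Rule A**, used if $\ln(1/\rho)/\epsilon\le1/\delta$. Feed the successive values of $q$ to $\mathsf{Alarm}(\theta_1,\delta_0/M)$, and close when it rings.
- **Rule B**, used otherwise. On opening the batch, draw $U$ uniformly from $\{R+1,\dots,2R\}$, where $R=\lceil1/\delta_0\rceil$. Close when $q\ge U$.

The second stage groups batches into *epochs*. It has a margin parameter $u$. The *standard* version uses $u=4$. The *capped* version, available when $\delta>0$, uses $u=\epsilon_0B(\delta_0)$, which satisfies $4\le u=O(\ell)$. Set
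$$m=\lceil64(u+3)/r\rceil,\qquad\theta_2=A_m+\ln(8m)/\epsilon_0.$$

**Algorithm 2 (Tracking).** Initially $S=Y=0$. Each epoch starts with $c=0$, a fresh $\mathsf{Count}_m$, and a fresh $\mathsf{Alarm}(\theta_2,\delta_0)$. Whenever a batch of $z$ records closes:

1. Set $c\gets c+z$. Feed $z$ to the counter to obtain an estimate $\hat c$ of $c$.
2. Feed $|\hat c-c|$ to the alarm.
3. If the alarm rings, or this is the epoch's $m$th batch, draw $Z\sim\mathsf{Lap}_{\delta_0}$. Set $S\gets S+c+Z+u/\epsilon_0$ and $\hat X\gets S$, and close the epoch.
4. Otherwise, set $\hat X\gets S+\hat c$.
5. Upload a volume of $\max\{0,\lfloor\hat X-\theta_2\rfloor-Y\}$, and add that volume to $Y$.

The alarm discards a bad estimate before it is used, so the counter needs only constant success probability. The counter's error is not carried into the next epoch. Only $Z+u/\epsilon_0$ is carried forward, and its positive drift drains any backlog.

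**Theorem 2.** *The standard version satisfies, for every stream, every $t$ and every $0<\beta\le1/4$,*
$$LG(t)=O\big(G_1+G_2+\ln(1/\beta)/\epsilon\big)$$
*with probability at least $1-\beta$. With probability one, the capped version satisfies $LG(t)=O(G_1+G_2+\ell/\epsilon)$ for all $t$. In both versions, the cache almost surely empties if arrivals stop.*

**Theorem 3.** *For either version, every stream and every $0<\gamma<1$, with probability at least $1-\gamma$,*
$$W_t\le\kappa X_t+\rho t+O\big(u\ln(3/\gamma)/\epsilon\big)\quad\text{for all }t\text{ simultaneously}.$$

Since $Y_t\le X_t+W_t$, Theorem 3 also bounds the outsourced size. Integrating its tail shows that both versions have overhead $(\kappa,\rho)$.

## 5 Lower Bounds

The first lower bound comes from streams that become active after an idle period.

**Theorem 4.** *Every $(\epsilon,\delta)$-DP, $(\alpha,\beta)$-accurate strategy with overhead $(\kappa,\rho)$, where $\alpha$ is a positive integer, has $\alpha=\Omega(G_2+G_3)$.*

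The second comes from busy streams and holds on a finite horizon. In its statement $r$ is a free parameter, and $G_1$ is evaluated at $h=\ln(1/r)$.

**Theorem 5.** *There are absolute constants $c>0$ and $0<r_0\le1/8$ such that the following holds. Let $0<r\le r_0$ and $T\ge1/(\epsilon r)$. If an $(\epsilon,\delta)$-DP strategy has $\mathbb EW_T\le2rT$ on every stream, then for some stream and some $t\le T$,*
$$\Pr[LG(t)\ge cG_1]\ge1/2.$$

A squared logarithm is necessary even for random arrivals, and at nearly all times.

**Theorem 6.** *There is an absolute constant $c'>0$ such that the following holds. Let the $x_t$ be independent Bernoulli$(p)$ variables with $0<p\le1/2$, and let $0<\kappa\le c'\epsilon$. If an $(\epsilon,0)$-DP strategy has $\mathbb EW_T\le\kappa pT+o(T)$ on this input, then*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\Pr\Big[LG(t)<\frac{c'\ln^2(\epsilon/\kappa)}{\epsilon}\Big]\le(\kappa/\epsilon)^{c'}.$$

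**Consequence for DP-ANT.** Fix $\epsilon$ and the DP-ANT threshold, and take a flush interval longer than $T$. The threshold test gives $\mathbb Ec_t=O(\log T)$ for $t\le T$. The gap and size bounds in [1, Section 5.2.2], together with (1), would then give $\mathbb E\,LG(t)=O(\log T)$ and $\mathbb EW_T=O(\log T)$. For large $T$, this contradicts Theorem 5 with $r=T^{-1/2}$. The privacy of DP-ANT is not in question.

Our results give the actual cost of a logarithmic gap. For fixed $\epsilon$ and $\beta>0$, and $\delta=0$, guaranteeing a gap of $O(\log T)$ at each time up to $T$ requires $Te^{-O(\sqrt{\log T})}$ expected dummies on some stream. DP-Track achieves such a gap with $\rho=1/T$ and $\kappa=e^{-\sqrt{\ln T}}$.

## 6 Security Proofs

**Theorem 7.** *Both versions of DP-Track are $(\epsilon,\delta)$-DP.*

Both stages restart a private procedure at data-dependent times. When $\delta>0$, this needs more than parallel composition, because several runs may each have a chance of reaching the record on which two inputs differ.

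Consider an $(\epsilon',\delta')$-DP procedure that reads items one at a time. It halts after a positive, bounded number of items, and its output includes that number. Run independent copies consecutively, each starting at the first unread item. Fix neighboring inputs $z,z'$ that differ at item $i$. Call a position $s\le i$ *live* if a run started at $s$ reads item $i$ with positive probability. Liveness is the same for $z$ and $z'$.

**Lemma 8.** *Suppose that, for every such pair, the expected number of runs with a live start is at most $N$. Then the sequence of all outputs is $(\epsilon',N\delta')$-DP.*

*Proof.* Fix an event $O$. For a live $s$, let $\pi_s$ be the sub-probability law of the earlier outputs $\omega$ on the event that a run starts at $s$. These measures are the same for $z$ and $z'$, and their masses sum to at most $N$.

Let $o$ be an output of the run started at $s$. If that run halts before item $i$, set $f_\omega(o)=0$. Otherwise let $f_\omega(o)$ be the probability that later runs complete $(\omega,o)$ to an element of $O$. Those runs read only items after $i$, so $f_\omega$ is the same $[0,1]$-valued function for both inputs. Exactly one run reads item $i$. Hence
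$$\Pr_z[O]=\sum_s\int\mathbb E_zf_\omega\,d\pi_s\le\sum_s\int\big(e^{\epsilon'}\mathbb E_{z'}f_\omega+\delta'\big)d\pi_s\le e^{\epsilon'}\Pr_{z'}[O]+N\delta'.\qquad\square$$

*Proof of Theorem 7.* We treat the components in turn.

**Alarm.** Suppose $|q_i-q_i'|\le1$ for all $i$. Discard the event $\eta>B(\delta')-1$, which has probability $\delta'$. If the first ring on $q$ occurs at $i$, the shift $(\eta,\nu_i)\mapsto(\eta+1,\nu_i+2)$ makes the first ring on $q'$ occur at $i$. This shift lowers the density by a factor $e^{3\epsilon_0}$. If there is no ring, shift only $\eta$. Summing over outcomes shows that the alarm is $(3\epsilon_0,\delta')$-DP.

**Rule A.** Apply Lemma 8 to the slot counts. At most $M$ positions are live, so the batch boundaries are $(3\epsilon_0,\delta_0)$-DP.

**Rule B.** Add a record in slot $i$. Map the threshold $U$ to itself if the count reaches $U$ before slot $i$, and to $U+1$ otherwise. This map is injective and preserves the closing time. At most one threshold leaves the allowed range, so one run is $(0,1/R)$-DP.

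If $s$ is live, then $i-s<M$ and slots $s,\dots,i-1$ contain fewer than $2R$ records. If three runs had live starts, the first two would each close before slot $i$ with more than $R$ records, a contradiction. Lemma 8 applies with $N=2$, so the boundaries are $(0,2\delta_0)$-DP.

**Epochs.** Fix the batch boundaries. Neighboring streams now give batch sizes that differ by one in one position. The output of an epoch consists of its length, the estimates $\hat c$ that it uses, and its final value $c+Z$.

This output is a post-processing of three adaptively composed mechanisms: the counter on the next $m$ batches, the alarm with the counter's outputs fixed, and the noisy total. An epoch is therefore $(5\epsilon_0,3\delta_0)$-DP.

By (4) and (A2), an epoch has full length $m$ with conditional probability at least $3/4$. A full-length epoch with a live start reaches the differing batch. So Lemma 8 applies with $N=4/3$, and the epoch outputs together are $(5\epsilon_0,4\delta_0)$-DP.

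The update pattern is a function of the batch boundaries and the epoch outputs. Adaptive composition gives $(8\epsilon_0,6\delta_0)$-DP, which suffices. $\square$

## 7 Related Work

**Private update patterns and buffers.** The model and the logical gap are due to Wang et al. [1]. IncShrink [9] and Longshot [10] study views and indexes over growing databases. Driving a buffer by a shifted private counter goes back to differentially oblivious compaction [6]. Chan et al. [11] use a counter-driven scheduler with a horizon-dependent backlog, and note that they do not prove a minimax lower bound. Xiong et al. [12] study queue size against dummy traffic for particular families of private traffic shapers.

**Counting under continual observation.** Dwork et al. [13] combined private partitioning with a tree counter to handle sparse streams, and Algorithm 1 follows their idea. Checking a public estimate with the sparse vector technique is familiar from private multiplicative weights [14]. DP-Track combines such a check with restarts and positive drift. This removes the horizon and makes the cost of confidence additive.

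**Lower bounds for counting.** Bairaktari, Dahl and Larsen [2] and Harrison and Leeman [3] proved that the tree mechanism has optimal maximum error. Under pure privacy with fixed $\epsilon$, that error is $\Theta(\log^2T)$, while the optimal root mean squared error is $\Theta(\log^{3/2}T)$ [3].

Lemma 9 below adapts the clipped tree score of [3], which is related to the decoder of Ghazi et al. [15]. The argument in [3] needs a bound on the range or the variance of the error. A gap bound at typical times supplies neither. We use subtree maxima instead, and show that only a small fraction of the errors can lie near the largest one. Averaging over nearly shift-invariant inputs follows an idea of Bhaskara et al. [16].

The lower bound $G_2$ adapts the nested-interval argument of Cohen et al. [17]. They also observed the upper bound $\min\{\log T/\epsilon,1/\delta\}$ for threshold monitoring with constant success probability. The lower bound $G_3$ is a standard use of group privacy.

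## 8 Conclusion

We determined the optimal logical gap for private synchronization under a dummy budget. For pure privacy, constant confidence and $\kappa=0$, a gap $\alpha\gg1/\epsilon$ costs $\exp(-\Theta(\sqrt{\epsilon\alpha}))$ dummies per time step. Our constants are not optimized, and we have not compared the strategies experimentally. Sharp constants and updates that span several tables remain open.

## Appendix A. Theorem Proofs

### A.1 Proof of the Counter Bound (4)

Add independent noise to the sum over each dyadic interval. An item belongs to at most $H$ intervals, and a prefix is a disjoint union of at most $H$ intervals.

If $H\le\ell$, use Laplace noise $\xi$ of scale $b=H/\epsilon_0$. This is $\epsilon_0$-DP. Since $\mathbb Ee^{\pm\xi/(2b)}=4/3$, some prefix has error above $A$ with probability at most $2m(4/3)^He^{-A/(2b)}$. Hence $A=O(H^2/\epsilon)$ suffices.

If $H>\ell$, use Gaussian noise of standard deviation $\sqrt H/\mu$, where $\mu=\epsilon_0/\sqrt{8\ell}$. At the largest sensitivity, the privacy loss is $L=\mu^2/2+\mu g$ for a standard normal $g$. The additive privacy error is
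$$\mathbb E(1-e^{\epsilon_0-L})^+\le\mathbb E(L-\epsilon_0)^+\le\mu\,\mathbb E(g-\sqrt{2\ell})^+\le\mu e^{-\ell}\le\delta_0.$$
Each prefix error has standard deviation at most $H/\mu$. A union bound gives $A=O(H^{3/2}\sqrt\ell/\epsilon)$. $\square$

### A.2 Proof of Theorem 2

Fix $t$. Let $K$ and $J$ be the numbers of batches and epochs closed by time $t$, and let $\Pi_t$ be the number of records in the open batch. Let $\eta_j$ and $Z_j$ be the threshold noise and closing noise of epoch $j$. Define
$$P_j=\sum_{i=1}^j(Z_i+u/\epsilon_0),\qquad V=\max_{0\le j\le J}\big(\eta_{j+1}-(P_J-P_j)\big).$$

**A pathwise bound.** Let $t_k$ be the closing time of batch $k$, and let $\hat X_k$ be the resulting estimate, with $t_0=\hat X_0=0$. If $j$ epochs are closed after batch $k$, then
$$|\hat X_k-X_{t_k}-P_j|\le\theta_2+\eta_{j+1}.$$
The left side is zero when $k=0$ or batch $k$ closes an epoch. Otherwise the inequality is (A1).

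The value $Y_s$ is the maximum of zero and the numbers $\lfloor\hat X_k-\theta_2\rfloor$ with $t_k\le s$. Since $X$ is nondecreasing, (1) gives
$$W_t\le\max_{0\le j\le J}(P_j+\eta_{j+1}).\tag{5}$$
Taking $k=K$ also gives $Y_t-X_t\ge P_J-2\theta_2-\eta_{J+1}-1-\Pi_t$. Since $\eta_{J+1}\le V$, we obtain
$$LG(t)\le\Pi_t+2\theta_2+2V+1.\tag{6}$$

**The open batch.** Under Rule B, $\Pi_t\le w+2R=O(G_2)$.

Under Rule A, $\Pi_t\le w+\theta_1+\eta$, where $\eta$ is the open batch's threshold noise. Draw one such noise in advance for every possible starting slot. The open batch starts at one of $M$ fixed slots. By (3), $\eta\le\ln(2M/\beta)/\epsilon_0$ except with probability $\beta/2$. Also, $\eta\le B(\delta_0/M)$ always.

Under either rule, therefore, $\Pi_t=O(G_2+\ln(1/\beta)/\epsilon)$ with probability at least $1-\beta/2$, and $\Pi_t=O(G_2+\ell/\epsilon)$ always.

**The standard version.** Condition on the batches, which fixes $K$. Draw an epoch threshold noise in advance for every possible starting batch. If $i\le J$, epoch $J+1-i$ starts at a batch index in $[K+2-(i+1)m,\,K+1]$. Summing (3) over these indices gives
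$$\mathbb E\big[e^{\epsilon_0\eta_{J+1-i}/2}\mathbf 1_{i\le J}\big]\le2(i+1)m.$$
The $Z_j$ are independent of all epoch boundaries and threshold noises. They satisfy
$$\mathbb Ee^{-(\epsilon_0Z_j+u)/2}\le2e^{-u/2}\le1/2.$$
Bounding the maximum in $e^{\epsilon_0V/2}$ by a sum now gives
$$\mathbb Ee^{\epsilon_0V/2}\le\sum_{i\ge0}2(i+1)m\,2^{-i}=8m.$$
So $V\le2\ln(16m/\beta)/\epsilon_0$ except with probability $\beta/2$. For $u=4$ we have $\ln m=O(h)$ and $\theta_2=O(G_1)$. The claim follows from (6).

**The capped version.** Every increment of $P_j$ is nonnegative, so $V\le B(\delta_0)=O(\ell/\epsilon)$. Here $H=O(h+\ln\ell)$. If $\ln\ell\le h$, then $\theta_2=O(G_1)$. Otherwise $\theta_2=O(\ln^2\ell/\epsilon)=O(\ell/\epsilon)$. Again (6) gives the claim.

**Eventual consistency.** Epochs have bounded duration, and $P_j\to\infty$ almost surely. Hence $Y_t\to\infty$, and the cache empties if arrivals stop. $\square$

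### A.3 Proof of Theorem 3

Put $g=\ln(3/\gamma)$. We use the maximal inequality for nonnegative supermartingales in the following form. If $\mathbb E[e^{\xi_j}\mid\text{past}]\le e^a$ for all $j$, then with probability at least $1-\gamma/3$,
$$\sum_{j\le n}\xi_j\le an+g\quad\text{for all }n.\tag{7}$$

Call a batch *short* if it closes with fewer than $w$ records and fewer than $M$ slots. Under Rule A, this has conditional probability at most $1/8$ by (A2). Under Rule B it is impossible, since $R\ge w$. Call an epoch *short* if it has fewer than $m$ batches. This has conditional probability at most $1/4$.

Apply (7) to both sequences of indicators, with $a=1/2$. At most $X_t/w+t/(Mw)$ batches closed by time $t$ are not short, and at most $K/m$ closed epochs are not short. Therefore, for all $t$,
$$K\le2\epsilon(X_t+\rho t)+2g,\qquad J\le2K/m+2g.$$

Apply (7) once more to $\xi_j=\epsilon_0(|Z_j|+\eta_j)/2$, with $a=3/2$. On the intersection of the three events, (5) gives
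$$W_t\le\frac{(u+3)(J+1)+2g}{\epsilon_0}\le\frac{32(u+3)}{m}(X_t+\rho t)+O(ug/\epsilon).$$
The coefficient $32(u+3)/m$ is at most $r/2$. Since $X_t\le t$, we have $(r/2)(X_t+\rho t)\le\kappa X_t+\rho t$. $\square$

### A.4 Proof of Theorem 4

On the empty stream, $Y_t=W_t$. So for every $L$, some interval of $L$ steps has expected upload volume at most $2\rho L$ on that stream. Call such an interval *quiet*.

**The term $G_3$.** Take a quiet interval of length $2\alpha$. On the empty stream, its volume is at most $\alpha$ with probability at least $1-4\rho\ge1/2$. If the interval is filled with records, the same event forces a gap of at least $\alpha$ at its end. By (2),
$$1/2\le e^{2\alpha\epsilon}(\beta+e^{-\ell}).$$
Since $\beta+e^{-\ell}\le0.26$, we get $2\alpha\epsilon\ge\max\{0.65,\ \epsilon G_3-\ln4\}$. Thus $\alpha=\Omega(G_3)$, and in particular $\alpha=\Omega(1/\epsilon)$. If $\beta=\delta=0$, no finite $\alpha$ is possible.

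**The term $G_2$.** We follow the method of [17]. Set
$$k=\lfloor1/\epsilon\rfloor,\qquad n=\Big\lfloor\min\Big\{\log_{12}\frac1{16\rho},\ \frac{\epsilon}{24\delta}\Big\}\Big\rfloor.$$
If $n\le1$, then $G_2=O(1/\epsilon)$ and we are done. Otherwise take a quiet interval $I_0=C_0$ of length $12^nk$. Let $\tau$ be the first time at which the volume uploaded since the start of $I_0$ reaches $k$, with $\tau=\infty$ if it never does.

Start with the empty stream $x^0$. For $j<n$, construct $x^{j+1}$ from $x^j$ as follows.

1. Split $I_j$ into six equal intervals. Let $C_{j+1}$ be the one least likely to contain $\tau$ under $x^j$.
2. Add records at the first $k$ steps of $C_{j+1}$.
3. Let $I_{j+1}$ be the second half of $C_{j+1}$.

Then $|I_j|=12^{n-j}k$, and all records of $x^j$ precede $I_j$.

Let $p_j=\Pr_{x^j}[\tau\in C_j]$. Markov's inequality gives $p_0\le2\rho12^n\le1/8$. By (2),
$$p_{j+1}\le e(p_j/6+\delta/\epsilon)\le p_j/2+3\delta/\epsilon.$$
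The strategy is online, so its behavior before $C_{j+1}$ has the same law under $x^j$ and $x^{j+1}$. Induction gives
$$\Pr_{x^n}[\tau\le\max C_n]\le\sum_{j=0}^np_j\le2p_0+6n\delta/\epsilon\le1/2.$$
Outside this event, $nk$ records have arrived in $I_0$ by time $\max C_n$, and fewer than $k$ have been uploaded. Hence $\alpha>(n-1)k=\Omega(G_2)$. $\square$

### A.5 Proofs of Theorems 5 and 6

Let $a_i\in\mathbb R^{5^d}$ be the step vector whose $j$th coordinate is $\mathbf 1_{j\ge i}$. The next lemma says that a random vector that hides the addition of a step has few coordinates near its maximum.

**Lemma 9.** *Let $0<k\le\sigma$ and $\Lambda,\zeta\ge0$. Suppose that a random vector $F\in\mathbb R^{5^d}$ satisfies*
$$\Pr[F+ka_i\in O]\le e^\Lambda\Pr[F\in O]+\zeta$$
*for all $i$ and all measurable $O$. If $I$ is an independent uniform index, then*
$$\Pr\Big[\max_jF_j-F_I\le\frac{\sigma d}{20}\Big]\le3\exp\Big(\Lambda-\frac{k^2d}{28800\sigma^2}\Big)+\zeta.$$

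*Proof.* Identify the coordinates, in order, with the leaves of a complete 5-ary tree of depth $d$.

**The score.** For a vector $f$ and an internal node $v$, let $\mu_1,\dots,\mu_5$ be the maxima of $f$ over the five child subtrees. Define
$$\Delta_v(f)=2\mu_3-\mu_1-\mu_5.$$
For a leaf $i$ below $v$, set $\chi_v(i)=1$ if $i$ lies in the second child, $\chi_v(i)=-1$ if it lies in the fourth, and $\chi_v(i)=0$ otherwise. Let $\phi$ clip its argument to $[-3\sigma,3\sigma]$, and put
$$\Phi_i(f)=\sum_{v\text{ above }i}\phi\big(\chi_v(i)\Delta_v(f)\big).$$

Fix $f$ and reveal the path to $I$ from the root. Since $\phi$ is odd, the summands are martingale differences, each bounded by $3\sigma$. Azuma's inequality gives, for either sign,
$$\Pr_I[\pm\Phi_I(f)\ge kd/40]\le q:=\exp\Big(-\frac{k^2d}{28800\sigma^2}\Big).\tag{8}$$
Apply the hypothesis to $O_i=\{f:\Phi_i(f)\ge kd/40\}$ and average over $i$. This gives
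$$\Pr[\Phi_I(F+ka_I)\ge kd/40]\le e^\Lambda q+\zeta.\tag{9}$$

**The effect of a step.** If $i$ lies in the second child of $v$, adding $ka_i$ raises $\mu_3$ and $\mu_5$ by $k$ and leaves $\mu_1$ unchanged. If $i$ lies in the fourth child, it raises $\mu_5$ by $k$ and leaves $\mu_1$ and $\mu_3$ unchanged. In both cases $\chi_v(i)\Delta_v$ rises by exactly $k$. Thus no summand of $\Phi_i$ decreases.

Fix $F$. Call $v$ *level* if every child's maximum is within $\sigma$ of the maximum at $v$. Call an edge of the path a *hit* if it goes from a level node to its second or fourth child. At a level node $|\Delta_v(F)|\le2\sigma$, so each hit raises its clipped summand by exactly $k$. Call an edge a *drop* if the subtree maximum falls by more than $\sigma$ along it.

**Counting hits.** Every internal node has an outgoing edge that is a hit or a drop. Each edge of the random path is therefore a hit or a drop with conditional probability at least $1/5$. By the Azuma–Hoeffding inequality, there are at least $d/10$ such edges, except with probability $e^{-d/50}\le q$.

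If $\max_jF_j-F_I\le\sigma d/20$, there are at most $d/20$ drops. Outside the exceptional event there are then at least $d/20$ hits, so
$$\Phi_I(F+ka_I)-\Phi_I(F)\ge kd/20.$$
This forces $\Phi_I(F)\le-kd/40$ or $\Phi_I(F+ka_I)\ge kd/40$. By (8) and (9), the probability in the lemma is at most $2q+e^\Lambda q+\zeta$. $\square$

We apply Lemma 9 inside a window of time in which few dummies are sent. For $0<r\le r_0$, set
$$d=\Big\lfloor\frac{\ln(1/r)}{3\ln5}\Big\rfloor,\qquad\Lambda=\min\Big\{\frac d{86400},\frac\ell2\Big\}.$$
Then $5^d\le r^{-1/3}$. Since $\ell>4$, we have $\Lambda\ge2$ when $r_0$ is small enough.

**Lemma 10.** *There are absolute constants $c,r_0>0$ such that the following holds for $r\le r_0$. Run an $(\epsilon,\delta)$-DP strategy on a random stream, and consider a window of $5^d$ consecutive blocks of equal length. Suppose that:*

- *each block is independent of the rest of the stream;*
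- *its number of records has a unimodal law with every atom at most $\epsilon r^{1/3}$;*
- *given that number, its records occupy a uniformly random subset of the block.*

*Let $D$ be the expected number of dummies sent in the window. If $t$ is the end of a uniformly random block, then*
$$\Pr[LG(t)<cG_1]\le2e^{-\Lambda}+\epsilon D.$$

*Proof.* Let $F_j$ be the value of $Y-X$ at the end of block $j$. Set
$$k=\lfloor\Lambda/\epsilon\rfloor\ge\frac{\Lambda}{2\epsilon},\qquad\sigma=k\sqrt{\frac d{86400\Lambda}}\ge k.$$

We first verify the hypothesis of Lemma 9. Delete $k$ uniformly chosen records from block $i$ of the stream $x$, and call the result $x^-$. Set $x^-=\bot$ if the block has too few records. A unit shift changes a unimodal integer law, in total variation, by its largest atom. The laws of $x^-$ and $x$ are therefore within distance $k\epsilon r^{1/3}\le\Lambda r^{1/3}$.

When $x^-\ne\bot$, the vector $F+ka_i$ is the strategy's cumulative output on $x$ minus the prefix sums of $x^-$, taken at the block ends. Fix $O$, and let $\psi(x)=\Pr[F\in O\mid x]$. By (2),
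$$\Pr[F+ka_i\in O\mid x,x^-]\le\min\{1,\ e^\Lambda(\psi(x^-)+e^{-\ell})\}.$$
Read the right side as $1$ when $x^-=\bot$. It is a $[0,1]$-valued function of $x^-$, so replacing $x^-$ by $x$ changes its expectation by at most $\Lambda r^{1/3}$. Since $\ell\geq2\Lambda$, the hypothesis holds with $\zeta=e^{-\Lambda}+\Lambda r^{1/3}$.

Lemma 9 now gives
$$\Pr[\max_jF_j-F_I\le\sigma d/20]\le3e^{-2\Lambda}+e^{-\Lambda}+\Lambda r^{1/3}\le2e^{-\Lambda}.$$
The last step uses $\Lambda\ge2$ and $r^{1/3}\le5^{-86400\Lambda}$.

By Markov's inequality, at most $1/\epsilon$ dummies are sent in the window, except with probability $\epsilon D$. At the end of the window, $W\ge\max_jF_j$. Outside the two exceptional events, (1) therefore gives, at the end $t$ of block $I$,
$$LG(t)\ge\max_jF_j-F_I-\frac1\epsilon>\frac{\sigma d}{20}-\frac1\epsilon.$$
Finally, $\sigma d=\Omega(d^{3/2}\sqrt\Lambda/\epsilon)=\Omega(G_1)$. This dominates $1/\epsilon$ when $r_0$ is small enough. $\square$

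*Proof of Theorem 5.* Use independent blocks of length $b=\lceil1/(\epsilon r^{1/3})\rceil$. Give each block a uniform number of records from $\{1,\dots,b\}$, placed uniformly at random.

A window has length $L=5^db\le2/(\epsilon r^{2/3})\le T$. At least $T/(2L)$ disjoint windows fit in $[1,T]$, so one of them has $D\le4rL$. For that window, the bound in Lemma 10 is at most $2e^{-2}+8r^{1/3}$. This is at most $1/2$ when $r_0$ is small enough. Averaging yields the required stream and time. $\square$

*Proof of Theorem 6.* Put $r=\sqrt{\kappa/\epsilon}$. The Binomial$(b,p)$ law is unimodal, and its largest atom is $O(1/\sqrt{bp})$. Blocks of a suitable length $b=\Theta(1/(p\epsilon^2r^{2/3}))$ therefore satisfy the conditions of Lemma 10. The window length is $L=O(1/(p\epsilon^2r))$.

Average the lemma over all windows of length $L$ in $[1,T]$. Each dummy belongs to at most $L$ windows, so the average of $\epsilon D$ is at most
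$$\epsilon\kappa pL+o(1)=O(r)+o(1).$$
The resulting random time is within total variation distance $O(L/T)$ of uniform on $[1,T]$. Since $\delta=0$, we have $e^{-\Lambda}=r^{\Omega(1)}$ and $G_1=\ln^2(\epsilon/\kappa)/(4\epsilon)$. Let $T\to\infty$ and choose $c'$ small enough. $\square$

### A.6 Proof of Theorem 1

If $\beta=\delta=0$, both sides are infinite by the proof of Theorem 4. Assume otherwise.

For the upper bound, use standard DP-Track when $\ln(1/\beta)\le\ell$, and capped DP-Track otherwise. Theorems 2, 3 and 7 give $\alpha^*=O(G_1+G_2+G_3)$.

For the lower bound, Theorem 4 gives $\alpha^*=\Omega(G_2+G_3)$. If $r>r_0$, then $G_1=O(1/\epsilon)=O(G_3)$. If $r\le r_0$, then $r=\kappa+\rho$, and overhead $(\kappa,\rho)$ implies $\mathbb EW_T\le2rT$ on every stream for large $T$. Theorem 5 then gives $\alpha^*>cG_1$. $\square$
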